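# Optimal Rates for Hybrid Decentralized Optimization: What Zeroth-Order Nodes Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid decentralized optimization, nodes that compute stochastic gradients and nodes that can only evaluate losses train one model through random pairwise interactions. Ansaripour, Talaei, Nadiradze and Alistarh introduced this setting. After $T$ interactions, they obtained the rate $T^{-1/2}$ for non-convex objectives and $\log T/T$ for strongly convex ones. We give a protocol with rates $T^{-2/3}$ and $1/T$; the second holds up to a logarithm if nodes cannot read a step counter. Its noise parameter is the harmonic mean of the estimator variances instead of their arithmetic mean, and it needs no uniform bound on data heterogeneity. We prove that the leading terms are optimal in all parameters, even among centralized randomized algorithms that reuse samples. The non-convex lower bound holds when every sample is smooth, in every dimension $d=\Omega(\log^2T)$. It follows that a hybrid population can be faster, by an unbounded factor, than any algorithm run on either of its two parts.

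## 1 Introduction

The devices in a distributed learning system need not have the same capabilities. Some can run backpropagation, while others can only evaluate the loss. Ansaripour et al. [2] modeled this by a population of $n_1$ first-order and $n_0$ zeroth-order nodes, with noise levels $\sigma_1$ and $\sigma_0$. These $n=n_0+n_1$ nodes meet in random pairs to minimize a function $f$ on $\mathbb R^d$. In the HDO algorithm of [2], the two nodes each take a local step and then average their models.

The guarantees for HDO are governed by
$$\bar V=\frac{dn_0(\sigma_0^2+\varsigma_0^2)+n_1(\sigma_1^2+\varsigma_1^2)}{n},$$
where $\varsigma_0,\varsigma_1$ bound the heterogeneity of the data. Adding zeroth-order nodes can therefore worsen the guarantee by a factor of order $d$. This raises the question we study:

> *What is the best rate a hybrid population can achieve, and how much do its zeroth-order nodes contribute to it?*

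The answer depends on two harmonic means,
$$A=\frac{n}{n_1+n_0/d},\qquad V=\frac{n}{n_1/\sigma_1^2+n_0/(d\sigma_0^2)}.\tag{1}$$
With smoothness $L$, strong convexity $\ell$ and initial gap $\Delta$, the leading terms are as follows.

| | Non-convex, squared gradient norm | Strongly convex, objective gap |
|---|---|---|
| HDO [2, Theorem 1] | $\sqrt{d/T}\,\big(\Delta+L\bar V/d+L^2\sqrt{n_0/n}\big)$ | $(\bar V+dn_0/n)\log T/(\ell T)$ |
| Upper bound (Theorem 1) | $(L\Delta\sqrt{AV}/T)^{2/3}$ | $V/(\ell T)$ |
| Lower bound (Theorem 2) | $(L\Delta\sqrt{AV}/T)^{2/3}$ | $V/(\ell T)$ |

Our algorithm weights the population in two ways at once. Fresh gradients are weighted by their precision, which gives $V$. Gradient differences have an error that does not depend on the noise level, so they receive other weights, which give $A$. The non-convex lower bound uses a recursive hard function that forces an algorithm to solve many estimation problems in sequence.

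**Related Work.** The interaction model comes from population protocols [1] and was used for SGD in [14, 2]. Our algorithm builds on recursive momentum [6], gradient tracking [8], and the gradient memories of SAGA and SEGA [7, 11]. Tracking was combined with recursive momentum in [18], and with memories under device sampling in [12]. Our decreasing step schedule follows Stich [15].

For a single oracle type, $O(\epsilon^{-3})$ gradients or $O(d\epsilon^{-3})$ function values are known to suffice for reaching gradient norm $\epsilon$ [10, 13, 18]. Wang et al. [16] obtain a $T^{-1/2}$ rate for zeroth-order networks without a heterogeneity bound. Chen, Wei and Luo [5] treat synchronous first-order networks with unequal variances. They already allocate fresh samples and difference samples differently, but their objective fixes the node weights and they optimize batch sizes. We know of no improvement of the rates of [2] for mixed populations.

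Duchi et al. [9] established the factor $d$ for convex two-point optimization. Arjevani et al. [3], building on [4], proved a first-order $\Omega(\epsilon^{-3})$ bound. Their instance meets the smoothness bound only in mean square, so it does not apply under the assumptions of [2], and its dimension is polynomial in $1/\epsilon$. Zhang et al. [19] proved joint bounds in dimension and accuracy for zeroth-order queries confined to a ball. Xia and Yuan [17] proved $\Omega(d\epsilon^{-4})$ on all of $\mathbb R^d$, when only the mean is required to be smooth and $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

Two features of our lower bound appear in [17]: each stage of a hidden chain is guarded by a fresh direction in a shared workspace, and costs are charged through a prefix simulation. Recursive hard functions appear there too, and in the noiseless lower bound of Zhou, Liu and Suzuki [20] for $d\ge7$. What we add is a construction that handles smooth samples, bounded noise and mixed oracles in polylogarithmic dimension.

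## 2 Preliminaries

### 2.1 The System Model

There are $n\ge2$ nodes. Those in $N_0$ can evaluate sample losses, and those in $N_1$ can also evaluate sample gradients. We write $n_p=|N_p|$ for $p\in\{0,1\}$ and omit all terms that belong to an empty class.

At each step, a uniformly random ordered pair $(i,j)$ of distinct nodes interacts, independently of the past. A node knows its own type and the parameters of the protocol. We count interactions by $T$, so the *parallel time* is $T/n$.

### 2.2 Optimization Setup

Node $i$ has the objective $f^i(x)=\mathbb E_{\xi\sim\mathcal D^i}F^i(x,\xi)$. As in [2], each class holds a full copy of the data, split among its members. We normalize this as
$$f=\frac1{n_0}\sum_{i\in N_0}f^i=\frac1{n_1}\sum_{i\in N_1}f^i.$$
All nodes start at a point $x_0$ with $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 1 (Smooth samples).** Every $\nabla F^i(\cdot,\xi)$ is $L$-Lipschitz.

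**Assumption 2 (Bounded variance).** For all $x$, the vector $\nabla F^i(x,\xi)$ has mean $\nabla f^i(x)$ and variance at most $s_i^2$. We put $\sigma_p^2=\frac1{n_p}\sum_{i\in N_p}s_i^2>0$.

**Assumption 3 (Gradient dominance).** For all $x$, we have $\|\nabla f(x)\|^2\ge2\ell(f(x)-f^*)$.

The first two assumptions are made in [2]. The third follows from $\ell$-strong convexity of $f$ and is used only where stated. We do not use the balanced-data assumption of [2]. Throughout, $c$, $C$ and $O(\cdot)$ involve only absolute constants.

### 2.3 Zeroth-order Optimization

We let both types of nodes estimate the same smoothed function. Let $u$ be uniform on $[-\nu/\sqrt d,\nu/\sqrt d]^d$. Put $f_\nu^i(x)=\mathbb Ef^i(x+u)$, and define $f_\nu$ likewise. For $\omega=(\xi,u)$, define $g^i(x;\omega)\in\mathbb R^d$ by
$$g^i(x;\omega)=\nabla F^i(x+u,\xi)\quad(i\in N_1),\qquad g^i_q(x;\omega)=\frac{F^i(x+u^{q,+},\xi)-F^i(x+u^{q,-},\xi)}{2\nu/\sqrt d}\quad(i\in N_0).$$
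Here $u^{q,\pm}$ is $u$ with coordinate $q$ replaced by $\pm\nu/\sqrt d$.

**Lemma 1.** *The function $f^i_\nu$ is $L$-smooth, and $\|\nabla f^i_\nu-\nabla f^i\|\le L\nu$. The vector $g^i(x;\omega)$ has mean $\nabla f^i_\nu(x)$ and variance at most $\tilde s_i^2:=s_i^2+L^2\nu^2$. Moreover,*
$$\mathbb E\|g^i(x;\omega)-g^i(x';\omega)\|^2\le L^2\|x-x'\|^2.$$

A *reading* by node $i$ is $\Pi g^i(x;\omega)$. For a first-order node, $\Pi=I$ and we put $d_i=1$. For a zeroth-order node, $\Pi$ projects onto a uniformly random coordinate and we put $d_i=d$. A reading costs one gradient or two function values. For any fixed vector $v$,
$$\mathbb E[d_i\Pi v]=v,\qquad \mathbb E\|d_i\Pi v\|^2=d_i\|v\|^2.\tag{2}$$

## 3 The WHT Algorithm

**Algorithm Description.** Weighted Hybrid Tracking (WHT) gives node $i\in N_p$ the two weights
$$a_i=\frac A{d_i},\qquad b_i=\frac V{d_i\sigma_p^2}.$$
Both families have mean one, and
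$$\frac1n\sum_ia_if^i=\frac1n\sum_ib_if^i=f,\qquad\frac1n\sum_ia_i^2d_i=A,\qquad\frac1n\sum_ib_i^2d_is_i^2=V.\tag{3}$$

Node $i$ keeps five vectors: a model $X^i$, an estimate $Y^i$ of $\nabla f$, its last query point $P^i$, a memory $h^i$ of its own gradient, and an estimate $H^i$ of $\frac1n\sum_kb_kh^k$. The parameters at step $t$ are a step size $\gamma_t$ and a memory length $\tau_t$. We write $\eta_t=n\gamma_t$ and $\beta_t=n/\tau_t$.

Initially $X^i=P^i=x_0$. Node $i$ sets each coordinate of $h^i$ to the average of $\lceil\tau_0/(nd_i)\rceil$ independent copies of that coordinate of $g^i(x_0;\omega)$. It then sets $Y^i=H^i=b_ih^i$.

**Algorithm 1 (one interaction between $i$ and $j$).** Node $i$ performs steps 1 and 2, and node $j$ does the same with the roles exchanged. In these two steps, all right-hand sides use the state before the interaction.

1. Draw fresh $\omega$ and $\Pi$, and compute from two readings
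$$D^i=d_i\Pi\big(g^i(X^j;\omega)-g^i(P^i;\omega)\big),\qquad R^i=d_i\Pi\big(g^i(X^j;\omega)-h^i\big).$$
2. Update
$$P^i\gets X^j,\qquad h^i\gets h^i+R^i/d_i,\qquad H^i\gets H^i+b_iR^i/d_i,$$
$$X^i\gets X^i-\eta_tY^i,\qquad Y^i\gets Y^i+a_iD^i+\beta_t(H^i+b_iR^i-Y^i).$$
3. The two nodes replace each of $X$, $Y$ and $H$ by the average of their two values.

Each node queries at its *partner's* model. The partner is uniformly random, so a heavily weighted node queries at a typical model even when its own model is atypical.

## 4 The Convergence of the WHT Algorithm

Let $\mu_t=\frac1n\sum_iX_t^i$, and let $C_0$ be a sufficiently large absolute constant. The following quantities affect only the burn-in and the lower-order terms:
$$B=\frac1n\sum_ib_i^2d_i^3,\qquad\zeta^2=\frac1n\sum_ib_i^2\|\nabla f^i(x_0)\|^2,$$
$$T_0=C_0n\big(n+d+\sqrt{B/A}\big),\qquad T_1=T_0+C_0AL^2/\ell^2.$$
We always have $B\le nd^3$. If $\sigma_0\ge\sigma_1$, then $b_i\le a_i$ on $N_0$, so $B\le d^2A+n$ and $T_0=O(n(n+d))$.

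**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $0<L\nu\le\min\{\sigma_0,\sigma_1,\sqrt{V/T}\}$.*

***Non-Convex:*** *For $T\ge T_0$, WHT with suitable constant parameters satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mu_t)\|^2=O\left(\Big(\frac{L\Delta\sqrt{AV}}T\Big)^{2/3}+\frac{V+L\Delta\sqrt{AT_0}+n\zeta^2}T\right).$$

***Strongly Convex:*** *Suppose also that Assumption 3 holds. For $T\ge T_1$, WHT with a suitable schedule satisfies*
$$\mathbb Ef(\mu_T)-f^*=O\left(\frac V{\ell T}+\Big(\Delta+\frac{\zeta^2}\ell\Big)e^{-T/(8T_1)}\right).$$
*For $T\ge T_1$ with $T/\log T\ge8T_1$, constant parameters give $O\big(V\log T/(\ell T)+(\Delta+\zeta^2/\ell)/T^2\big)$.*

The parameters are given in Appendix C. Constant parameters require no step counter.

Our lower bounds allow much stronger algorithms. Take $f^i=f$ for all $i$, with one sample distribution for each class. A centralized randomized algorithm chooses, at each query, a point, a type $p$, and either a new sample of that type or any earlier one. It receives the sample's value, and also its gradient if $p=1$.

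Such an algorithm has *budget $T$* if, whatever answers it receives, it makes at most $Q_p$ queries of type $p$, where $Q_p$ depends only on its random seed and $\mathbb EQ_p\le Tn_p/n$. The runs of WHT in Theorem 1 have budget $12T$, including initialization.

**Theorem 2.** *Fix $n_0,n_1,d,L,\Delta,\sigma_0,\sigma_1$ and an algorithm with budget $T$ and output $\hat x$.*

***Non-Convex:*** *Put $\bar\sigma=\sqrt{V/A}$ and $\epsilon=(L\Delta\sqrt{AV}/T)^{1/3}$. Suppose that $\epsilon\le\min\{\bar\sigma,L\Delta/\bar\sigma\}$ and $d\ge C\log^2(2T)$. Then there is an instance with gap at most $\Delta$, satisfying Assumptions 1 and 2, on which*
$$\Pr\big[\|\nabla f(\hat x)\|\ge c\epsilon\big]\ge\tfrac12.$$
*Its gradient noise of type $p$ is bounded in norm by $\sigma_p$ for every sample.*

***Strongly Convex:*** *For every $d\ge1$ and $0<\ell\le L$, there is an $\ell$-strongly convex instance with gap at most $\Delta$, satisfying Assumptions 1 and 2, on which*
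$$\mathbb Ef(\hat x)-f^*\ge c\min\{V/(\ell T),\Delta\}.$$

Thus the strongly convex rate is optimal for all large $T$. The non-convex rate is optimal from a polynomial burn-in up to $T=e^{c\sqrt d}$. For a single oracle type, the lower bound reads $\Omega(L\Delta\sigma_1\epsilon^{-3})$ gradients or $\Omega(dL\Delta\sigma_0\epsilon^{-3})$ function values. We are not aware of earlier proofs of these two cases under Assumption 1.

**Speedup.** To leading order, the parallel time needed to reach gradient norm $\epsilon$ is
$$\frac{L\Delta}{\epsilon^3}\left[\Big(n_1+\frac{n_0}d\Big)\Big(\frac{n_1}{\sigma_1^2}+\frac{n_0}{d\sigma_0^2}\Big)\right]^{-1/2}.\tag{4}$$
For a fixed mix of types, the speedup is linear in $n$. If $n_0=n_1$, then $A\le2$ and $V\le2\sigma_1^2$. The dimension then disappears from both leading terms, whereas the bounds of [2] carry factors $\sqrt d$ and $d$.

**Impact of Zeroth-Order Nodes.** Adding a node never increases the leading term in parallel time. At equal noise levels, $d$ zeroth-order nodes are worth one first-order node. In the strongly convex case the contributions of the two classes to $n/V$ add, so mixing gains only a constant factor over the better class.

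The non-convex case behaves differently. Take $n_0=kdn_1$ and $\sigma_0=k\sigma_1$. In the range where both theorems apply, every algorithm that uses one class alone needs parallel time $\Omega(L\Delta\sigma_1/(n_1\epsilon^3))$. The hybrid time (4) is smaller by a factor of order $\sqrt k$. The many noisy nodes track changes of the gradient, and the few precise nodes correct the accumulated error.

### 4.1 Analysis

**Proof Overview.** We first show that models, query points and memories stay close to their targets. We then bound the error of the average gradient estimate and combine these bounds in one potential. The last step describes the lower bound. Full proofs are in the Appendix.

**Notation and Preliminaries.** A bar denotes an average over nodes. For $Z\in\{X,Y,H\}$, let $\Gamma_t^Z=\frac1n\sum_k\mathbb E\|Z_t^k-\bar Z_t\|^2$. Define
$$M_t=\frac1n\sum_k\mathbb E\|Y_t^k\|^2,\qquad\Lambda_t=L^2\Big(\max_k\mathbb E\|P_t^k-\mu_t\|^2+24\Gamma_t^X\Big),$$
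$$r_t^k=\mathbb E\|h_t^k-\nabla f_\nu^k(\mu_t)\|^2,\qquad r_t=\frac1n\sum_kb_k^2d_kr_t^k,\qquad S_t=25\sum_kb_k^2d_k^2r_t^k+2n\Gamma_t^H,$$
$$\mathcal E_t=\bar Y_t-\frac1n\sum_ka_k\nabla f_\nu^k(P_t^k),\qquad e_t=\mathbb E\|\mathcal E_t\|^2,\qquad\delta_t=\mathbb Ef(\mu_t)-f^*.$$
With $(i,j)$ the random pair at step $t$, let
$$w_t=\mathbb E\|a_iD^i\|^2+\beta_t^2\,\mathbb E\|H_t^i+b_iR^i-Y_t^i\|^2.$$

**Step 1: Parameter Concentration.** The lag $\Lambda_t$ and the memory error $S_t$ contract, up to the movement of the models.

**Lemma 2.** *For every $t$,*

*(a)* $\ 4n\Lambda_{t+1}\le4n\Lambda_t-\Lambda_t+600\eta_t^2L^2M_t$;

*(b)* $\ S_{t+1}\le S_t-(r_t+\Gamma_t^H)+C(V+B\Lambda_t+B\eta_t^2L^2M_t)$.

**Step 2: Convergence of the Mean.** The two weightings enter separately: $A$ multiplies the lag, and $V$ multiplies $\beta_t^2$.

**Lemma 3.** *If $\tau_t\ge2$, then*

*(a)* $\ w_t\le2A\Lambda_t+C\beta_t^2(V+r_t+\Gamma_t^H+B\Lambda_t+e_t+M_t)$;

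*(b)* $\ 4n\Gamma_{t+1}^Y\le4n\Gamma_t^Y-2\Gamma_t^Y+48w_t$;

*(c)* $\ 2\tau_te_{t+1}\le2\tau_te_t-4e_t+8\Lambda_t+16\tau_tw_t/n^2$.

**Lemma 4.** *Suppose that $T\ge T_0$, that $\tau_t\ge T_0$ is non-decreasing, that $\gamma_t\tau_t$ is constant, and that $C_0A\tau_t\gamma_t^2L^2\le1$. Then there is a sequence $\Phi_t\ge\delta_t$ with $\Phi_0\le\Delta+C\gamma_0(n\zeta^2+V)$ and*
$$\Phi_{t+1}\le\Phi_t-\gamma_t\mathbb E\|\nabla f(\mu_t)\|^2-\frac{\Phi_t-\delta_t}{4\tau_t}+C\gamma_t\Big(\frac V{\tau_t}+\frac VT\Big).$$

Theorem 1 follows by summing or unrolling this inequality.

**Step 3: Optimality.** The hard function hides $2^J$ Gaussian vectors, called *keys*, which must be learned in order. They are arranged by a recursion of depth $J$ whose two halves reuse the same coordinates. At level $r$, the function drops by $O(2^r)$ over a distance of order $(3/2)^r$. This level adds $O((8/9)^r)$ to the curvature, so the total curvature is bounded. The noise is a combination of bounded smooth terms with total weight at most one, so every sample is smooth as well.

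After scaling, there are about $L\Delta/(\epsilon\bar\sigma)$ keys, and each consumes about $V/\epsilon^2$ of the budget. The product is $L\Delta\sqrt{AV}/\epsilon^3$.

## 5 Discussion, Limitations, and Future Work

We have determined the leading term of the complexity of hybrid decentralized optimization in both regimes studied in [2]. The upper bound uses the weights only through their mean and the identities (3). If the two classes hold different data and $f=\frac1n\sum_if^i$, it therefore remains valid with $a_i=b_i=1$, and with $A$ and $V$ defined by (3).

Our guarantees are for WHT, which asks more of a node than HDO does. It takes two readings per sample, exchanges three vectors, starts with a local batch, and needs the noise levels. Removing the logarithm in the strongly convex case requires the step counter.

We do not claim that the lower-order terms are optimal. In particular, for badly conditioned problems $T_1$ can exceed the burn-in of [2]. The non-convex lower bound does not cover $d=o(\log^2T)$. These cases, general interaction graphs and an experimental evaluation remain for future work.

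## References

[1] D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 2006.

[2] M. Ansaripour, S. Talaei, G. Nadiradze, D. Alistarh. Hybrid decentralized optimization: Leveraging both first- and zeroth-order optimizers for faster convergence. arXiv:2210.07703.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[5] H. Chen, K. Wei, L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789.

[6] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[7] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

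[8] P. Di Lorenzo, G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal and Information Processing over Networks*, 2016.

[9] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Information Theory*, 2015.

[10] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[11] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

[12] Y.-G. Hsieh, Y. Laguel, F. Iutzeler, J. Malick. Push–Pull with device sampling. arXiv:2206.04113.

[13] K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.

[14] G. Nadiradze, A. Sabour, P. Davies, S. Li, D. Alistarh. Asynchronous decentralized SGD with quantized and local updates. *NeurIPS*, 2021.

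[15] S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

[16] H. Wang, X. Yi, Y. Hong, M. Liwang. Heterogeneous distributed zeroth-order nonconvex optimization with communication compression. arXiv:2602.08659.

[17] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[18] R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.

[19] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[20] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

# Appendix

## A Zeroth-order Stochastic Gradient Properties

**Proof of Lemma 1.** The first two claims follow from $\nabla f^i_\nu(x)=\mathbb E\nabla f^i(x+u)$ and $\|u\|\le\nu$.

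For a first-order node, the mean and the last inequality are immediate. Conditioning on $u$ bounds the variance by $s_i^2+\mathbb E\|\nabla f^i(x+u)-\nabla f^i(x)\|^2\le\tilde s_i^2$.

For a zeroth-order node, the fundamental theorem of calculus shows that $g_q^i(x;\omega)$ is the average of $\partial_qF^i(x+u,\xi)$ over $u_q$. The claims follow from the first-order case by applying Jensen's inequality to each coordinate and summing. ∎

Since $L\nu\le\sigma_p$, the identities (3) give
$$\frac1n\sum_kb_k^2d_k\tilde s_k^2\le2V.\tag{5}$$

## B Useful Inequalities

Write $\mathbb E_t$ for expectation given the state before step $t$. The weights have mean one, so $A,B\ge1$ and $\frac1n\sum_kb_k^2\le n$. Averaging preserves sums, so $\bar H_t=\frac1n\sum_kb_kh_t^k$ at all times.

Since $\mu_{t+1}-\mu_t=-\gamma_t(Y_t^i+Y_t^j)$,
$$\mathbb E_t[\mu_{t+1}-\mu_t]=-2\gamma_t\bar Y_t,\qquad\mathbb E\|\mu_{t+1}-\mu_t\|^2\le4\gamma_t^2M_t.\tag{6}$$
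Given $i$, the partner $j$ is uniform among the other $n-1$ nodes. Hence
$$\mathbb E\big[\|X_t^j-\mu_t\|^2\,\big|\,i\big]\le2\Gamma_t^X.\tag{7}$$

The next lemma is a version of the load-balancing estimate in [14, 2].

**Lemma 5.** *Let $Z\in\{X,Y,H\}$, and let $I^i$ be the increment of $Z^i$ in step 2 of Algorithm 1. Then*
$$\Gamma^Z_{t+1}\le\Big(1-\frac1{2n}\Big)\Gamma_t^Z+\frac6n\mathbb E\|I^i\|^2.$$

*Proof.* Put $W=(Z^i+Z^j)/2-\bar Z$ and $I=(I^i+I^j)/2$. Measuring distances from the old mean gives
$$n\Gamma_{t+1}^Z\le n\Gamma_t^Z-\tfrac12\mathbb E\|Z^i-Z^j\|^2+4\mathbb E\langle W,I\rangle+2\mathbb E\|I\|^2.$$
For a uniform pair, $\mathbb E\|Z^i-Z^j\|^2=\frac{2n}{n-1}\Gamma_t^Z$ and $\mathbb E\|W\|^2\le\Gamma_t^Z/2$. Finally, $4\langle W,I\rangle\le\|W\|^2+4\|I\|^2$, and $\mathbb E\|I\|^2\le\mathbb E\|I^i\|^2$ by symmetry. ∎

## C The Complete Convergence Proof

We omit the index $t$ where it is clear.

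**Proof of Lemma 2.** (a) Let $\pi^k_t=\mathbb E\|P^k_t-\mu_t\|^2$. Node $k$ interacts with probability $2/n$. By (6), (7) and Young's inequality,
$$\pi^k_{t+1}\le\Big(1+\frac1n\Big)\Big[\Big(1-\frac2n\Big)\pi^k+\frac4n\Gamma^X\Big]+4(n+1)\gamma^2M\le\Big(1-\frac1n\Big)\pi^k+\frac6n\Gamma^X+\frac{6\eta^2}nM.$$
Lemma 5 gives $\Gamma^X_{t+1}\le(1-\frac1{2n})\Gamma^X+\frac{6\eta^2}nM$. Adding 24 times this inequality yields $\Lambda_{t+1}\le(1-\frac1{4n})\Lambda+\frac{150}n\eta^2L^2M$.

(b) Put $\theta=1/(nd_k)\le1/2$. Each coordinate of $h^k$ is overwritten by that of $g^k(X^j;\omega)$ with probability $2\theta$. Lemma 1, (6) and (7) give
$$r^k_{t+1}\le(1+\theta)\big[(1-2\theta)r^k+2\theta(\tilde s_k^2+2L^2\Gamma^X)\big]+4(1+1/\theta)L^2\gamma^2M.$$
Therefore
$$nd_k\,r^k_{t+1}\le nd_k\,r^k-r^k+3\tilde s_k^2+6L^2\Gamma^X+6d_k^2\eta^2L^2M.\tag{8}$$
By (2), (5) and (7),
$$\mathbb E\|b_iR^i\|^2\le\frac1n\sum_kb_k^2d_k\big(\tilde s_k^2+4L^2\Gamma^X+2r^k\big)\le2V+B\Lambda+2r.\tag{9}$$
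Lemma 5 now gives
$$2n\Gamma^H_{t+1}\le2n\Gamma^H-\Gamma^H+12(2V+B\Lambda+2r).$$
Multiply (8) by $25b_k^2d_k/n$, sum over $k$, and add the last inequality. ∎

**Proof of Lemma 3.** By (3) and Jensen's inequality with weights $a_k/n$,
$$\mathbb E\Big\|\frac1n\sum_ka_k\nabla f^k_\nu(P^k)-\nabla f_\nu(\mu)\Big\|^2\le L^2\max_k\pi^k\le\Lambda.\tag{10}$$

(a) Lemma 1, (2) and (7) give
$$\mathbb E\|a_iD^i\|^2\le\frac{L^2}n\sum_ka_k^2d_k(4\Gamma^X+2\pi^k)\le2A\Lambda.$$
Next, $\bar H-\nabla f_\nu(\mu)=\frac1n\sum_kb_k(h^k-\nabla f_\nu^k(\mu))$ has second moment at most $r$. By (10), $\nabla f_\nu(\mu)-\bar Y$ has second moment at most $2e+2\Lambda$. Hence
$$\mathbb E\|H^i\|^2\le\Gamma^H+3(r+2e+2\Lambda+M).$$
Combine this with (9) and $\mathbb E\|Y^i\|^2=M$.

(b) Apply Lemma 5 with $\mathbb E\|I^i\|^2\le2w$.

(c) We have $\mathcal E_{t+1}=\mathcal E_t+(G^i+G^j)/n$, where
$$G^i=a_i\big(D^i-\nabla f^i_\nu(X^j)+\nabla f^i_\nu(P^i)\big)+\beta(H^i+b_iR^i-Y^i).$$
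The first summand is $a_iD^i$ minus its mean given the state and the pair. Thus $\mathbb E\|G^i\|^2\le2w$, and the expected conditional variance of $\mathcal E_{t+1}$ is at most $8w/n^2$.

Since $\bar H=\frac1n\sum_kb_kh^k$, the memories cancel in the conditional mean:
$$\mathbb E_t\mathcal E_{t+1}=\Big(1-\frac2\tau\Big)\mathcal E_t+\frac2\tau\mathcal B,\qquad\mathcal B=\mathbb E_t\big[b_i\nabla f^i_\nu(X^j)\big]-\frac1n\sum_ka_k\nabla f^k_\nu(P^k).$$
Compare both terms of $\mathcal B$ with $\nabla f_\nu(\mu)$. Jensen's inequality with $\mathbb E_tb_i=1$, together with (7) and (10), gives $\mathbb E\|\mathcal B\|^2\le4L^2\Gamma^X+2L^2\max_k\pi^k\le2\Lambda$. By convexity of the squared norm,
$$e_{t+1}\le(1-2/\tau)e+4\Lambda/\tau+8w/n^2.\qquad∎$$

**Proof of Lemma 4.** Put $\Theta_t=A\tau_t/n^2$. The hypotheses imply
$$\tau\ge C_0n^2,\qquad\tau\ge C_0nd,\qquad\Theta\ge1,\qquad B/\tau\le\Theta,\qquad\Theta\eta^2L^2\le1/C_0,\qquad\gamma L\le1/4.$$
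For absolute constants $K_1,K_2$ chosen below, independently of $C_0$, define
$$\Phi_t=\delta_t+\gamma_t\Big[4n\Gamma_t^Y+2\tau_te_t+\frac{K_1}{\tau_t}S_t+4K_2n\Theta_t\Lambda_t\Big].$$
Its coefficients are non-increasing in $t$. It therefore suffices to bound one step with the parameters frozen.

By Lemma 1 and (10), $\mathbb E\|\nabla f(\mu)-\bar Y\|^2\le3(e+\Lambda+L^2\nu^2)$. Also $\mathbb E\|\bar Y\|^2=M-\Gamma^Y$. Smoothness, (6) and the identity $2\langle v,v'\rangle=\|v\|^2+\|v'\|^2-\|v-v'\|^2$ give
$$\delta_{t+1}\le\delta_t-\gamma\Big[\mathbb E\|\nabla f(\mu)\|^2+\frac M2-\Gamma^Y-3e-3\Lambda-3L^2\nu^2\Big].$$
Add $\gamma$ times Lemma 3(b) and 3(c). The total coefficient of $w$ is at most $64\gamma\tau/n^2$. Apply Lemma 3(a), noting that $\tau\beta^2/n^2=1/\tau$. For an absolute constant $C_1$, the change of $\delta+\gamma(4n\Gamma^Y+2\tau e)$ is then at most $\gamma$ times
$$-\mathbb E\|\nabla f(\mu)\|^2-\frac M2-\Gamma^Y-e+3L^2\nu^2+C_1\Big[\Theta\Lambda+\frac{V+r+\Gamma^H+e+M}\tau\Big].$$

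Let $C_2$ be the constant in Lemma 2(b). Set $K_1=C_1+1$ and $K_2=C_1+C_2K_1+1$. Add $\gamma K_1/\tau$ times Lemma 2(b) and $\gamma K_2\Theta$ times Lemma 2(a). The coefficient of $\gamma M$ becomes at most
$$-\tfrac12+C_1/\tau+(C_2K_1+600K_2)/C_0,$$
which is negative for large $C_0$. We may also assume $C_1/\tau\le1/2$. Using $L^2\nu^2\le V/T$, we obtain
$$\Phi_{t+1}\le\Phi_t-\gamma\,\mathbb E\|\nabla f(\mu)\|^2-\gamma\,\Xi+C\gamma\Big(\frac V\tau+\frac VT\Big),\qquad\Xi=\Gamma^Y+\frac e2+\frac{r+\Gamma^H}\tau+\Theta\Lambda.$$
Since $S\le25nd(r+\Gamma^H)$ and $\tau\ge C_0nd$, we have $\Phi-\delta\le4\gamma\tau\,\Xi$ for large $C_0$. This proves the recursion.

At time zero, $\Lambda_0=0$. The vectors $h_0^k$ are independent and unbiased, with $r_0^k\le nd_k\tilde s_k^2/\tau_0\le\tilde s_k^2$. By (3) and (5), $r_0\le2V$ and $e_0=n^{-2}\sum_kb_k^2r_0^k\le2V/\tau_0$. Moreover,
$$\Gamma_0^Y=\Gamma_0^H\le\frac1n\sum_kb_k^2\big(2\|\nabla f^k(x_0)\|^2+2L^2\nu^2+r_0^k\big)\le2\zeta^2+\frac{2nV}T+\frac{2nV}{\tau_0}\le2\zeta^2+\frac{4V}n.$$
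These estimates give the bound on $\Phi_0$. ∎

### C.1 Proof of the Strongly Convex Case of Theorem 1

Take $\gamma_t=1/(8\ell\tau_t)$ with non-decreasing $\tau_t\in[T_1,2T]$. Lemma 4 applies, and Assumption 3 turns it into
$$\Phi_{t+1}\le\Big(1-\frac1{4\tau_t}\Big)\Phi_t+\frac{CV}{\ell\tau_t^2},\qquad\Phi_0\le\Delta+\frac{C(n\zeta^2+V)}{\ell\tau_0}.\tag{11}$$
As long as $\tau_t=\tau$ is constant, this gives
$$\Phi_t\le e^{-t/(4\tau)}(\Delta+C\zeta^2/\ell)+CV/(\ell\tau).\tag{12}$$
The choice $\tau=T/(8\log T)$ proves the claim for constant parameters.

For the other claim, let $t_0=\lceil T/2\rceil$ and $\tau_t=T_1+\frac18\max\{0,t-t_0\}$. Then $\tau_t(\tau_t-\frac14)\le\tau_{t-1}^2$. Multiplying (11) by $\tau_t^2$ and summing from $t_0$ gives
$$\tau_{T-1}^2\Phi_T\le T_1^2\Phi_{t_0}+CTV/\ell.$$
Bound $\Phi_{t_0}$ by (12), and use $\tau_{T-1}\ge\max\{T_1,T/16\}$. ∎

### C.2 Proof of the Non-Convex Case of Theorem 1

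Take a constant $\tau\in[T_0,T]$ and $\gamma=1/(L\sqrt{C_0A\tau})$. Summing Lemma 4 gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mu_t)\|^2=O\Big(\frac{L\Delta\sqrt{A\tau}}T+\frac V\tau+\frac{n\zeta^2}T\Big).$$
Choose $\tau$ to be the point of $[T_0,T]$ nearest to $\big(VT/(L\Delta\sqrt A)\big)^{2/3}$. ∎

## D The Complete Lower Bound Proof

This section does not use the notation of the algorithm. We take $x_0=0$.

### D.1 The Cost of Learning One Vector

Let $v\sim\mathcal N(0,I_m/m)$. A sample of type $p$ is $v+\kappa_pz$, with an independent $z\sim\mathcal N(0,I_m/m)$ for each sample. An observer adaptively makes a bounded number of observations and may reuse samples. It can see one linear functional of a type-0 sample at *cost* $1/(m\kappa_0^2)$, or a whole type-1 sample at cost $1/\kappa_1^2$.

**Lemma 6.** *Given the observations, $v$ is Gaussian. Its covariance satisfies $\Sigma\preceq I/m$ and $\operatorname{tr}\Sigma\ge1/(1+\mathrm{cost})$.*

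*Proof.* Fix the observer's seed. Orthonormalize the successive functionals applied to each type-0 sample, and discard redundant observations. Given $v$ and the past, an observation in a new unit direction $a$ has law $\mathcal N(\langle a,v\rangle,\kappa_0^2/m)$. A new type-1 observation has law $\mathcal N(v,\kappa_1^2I/m)$.

Multiplying these likelihoods shows that the posterior is Gaussian, with
$$\Sigma^{-1}=mI+\sum_{\text{type }0}\frac m{\kappa_0^2}aa^\top+\sum_{\text{type }1}\frac m{\kappa_1^2}I.$$
Thus $\operatorname{tr}\Sigma^{-1}\le m^2(1+\mathrm{cost})$. Finally, $\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^{-1}\ge m^2$. ∎

### D.2 Proof of the Strongly Convex Case of Theorem 2

Let $m=d$, $\alpha^2=\min\{V/T,\ell\Delta/24\}$ and $\kappa_p=\sigma_p/\alpha$. Use the type-$p$ samples
$$F(x,z)=\frac\ell2\|x\|^2-\alpha\langle v+\kappa_pz,x\rangle.$$
Assumptions 1 and 2 hold, and $f(x)-f^*=\frac{\alpha^2}{2\ell}\|\ell x/\alpha-v\|^2$. The gap is at most $\Delta$ whenever $\|v\|^2\le48$.

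Each answer is determined by one observation as in Lemma 6, and the expected cost is at most $T\alpha^2/V\le1$. Let $\hat v$ be the projection of $\ell\hat x/\alpha$ onto the ball of radius $\sqrt{48}$. Lemma 6 and Jensen's inequality give $\mathbb E\|\hat v-v\|^2\ge1/2$.

The event $\|v\|^2>48$ contributes at most $4\,\mathbb E\|v\|^4/48\le1/4$ to this expectation. For $v$ in the ball, projecting can only reduce the distance to $v$. Hence some $v$ in the ball satisfies $\mathbb Ef(\hat x)-f^*\ge\alpha^2/(8\ell)$. ∎

### D.3 The Non-Convex Hard Function

Fix smooth non-decreasing functions $\chi,\Psi:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac12,\infty)$;
- $\Psi=0$ on $(-\infty,\frac14]$ and $\Psi'\ge1$ on $[\frac13,\frac12]$.

Put $\rho_r=(3/2)^r$, $D_0=4$, $W_r=D_{r-1}+4\rho_r$ and $D_r=2W_r+2\rho_r$. Then $D_r\le34\cdot2^r$.

We define functions $U_r(y;q)$ of an ordered list $y$ of real variables, called *links*. Some links are *keys*, and each key $j$ has a noise variable $q_j$. We write $y_*$ for the last link of $y$.

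At level zero there is a single link, which is a key, and $U_0(y;q)=-(y+q+2)$. At level $r\ge1$, the list is $y=(y',a,y'',b)$. Here $y'$ and $y''$ are lists of level $r-1$, and $a,b$ are two new links, said to have level $r$. Set
$$G'=U_{r-1}(y';q')-\rho_r\chi(y'_*)(a+2),\qquad G''=U_{r-1}(y'';q'')-\rho_r\chi(y''_*)(b+2)-W_r,$$
$$U_r=(1-\chi(b))\big[(1-\chi(a))G'+\chi(a)G''\big]-2W_r\chi(b)-\rho_r\big(\Psi(a)+\Psi(b)\big).$$
Informally, finishing the first copy creates a slope in $a$, and raising $a$ replaces the first copy by the second. Finishing the second copy then creates a slope in $b$.

The function $U_r$ has $2^r$ keys and fewer than $3\cdot2^r$ links. We divide the links into *groups*. All keys form one group. At each positive level, the $a$-links form one group and the $b$-links form another. If link $j$ has level $r$, we write $\rho(j)=\rho_r$; keys have level zero.

**Lemma 7.** *In (a) and (b), let $q=0$ and let all links lie in $[-2,2]$.*

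*(a) We have $-D_r\le U_r\le0$.*

*(b) If $y_*\le\frac12$, there is a link $j$ with $y_j\le\frac12$ and $\partial_jU_r\le-\rho(j)$, such that $\partial_kU_r=0$ for all other links $k$ in its group.*

*(c) For each key $j$ there is a smooth function $U^{[j]}$ such that*
$$U_r(y;q)=U^{[j]}(y_{<j},\,q_{<j},\,y_j+q_j)\qquad\text{whenever }y_k<\tfrac14\text{ for all }k\ge j.$$

*Proof.* We use induction on $r$. The case $r=0$ is immediate.

(a) The induction hypothesis gives $-2W_r\le G''\le-W_r\le G'\le0$, and the claim follows.

(b) This ordering makes the terms containing $\chi'(a)$ or $\chi'(b)$ non-positive. Hence
$$\partial_aU_r\le-\rho_r\big[\Psi'(a)+(1-\chi(b))(1-\chi(a))\chi(y'_*)\big],$$
$$\partial_bU_r\le-\rho_r\big[\Psi'(b)+(1-\chi(b))\chi(a)\chi(y''_*)\big].$$
The links $a$ and $b$ are alone in their groups. If either lies in $[\frac13,\frac12]$, choose it. Otherwise $b<\frac13$, and either $a<\frac13$ or $a>\frac12$.

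Suppose $a<\frac13$. If $y'_*\ge\frac12$, choose $a$. If not, choose the link given by the induction hypothesis for $y'$. All partial derivatives in $y''$ vanish. Those in $y'$ equal the partial derivatives of $U_{r-1}(y';0)$, except that the one in $y'_*$ may be smaller. Since $y'_*$ is the only link of its group within $y'$, the chosen link has the required properties.

If $a>\frac12$, argue in the same way with $(y'',b)$ in place of $(y',a)$.

(c) If $j$ lies in $y'$, then $a,b,y'_*<\frac14$, so $U_r=U_{r-1}(y';q')$. If $j$ lies in $y''$, then $b,y''_*<\frac14$, so
$$U_r=(1-\chi(a))G'+\chi(a)\big(U_{r-1}(y'';q'')-W_r\big)-\rho_r\Psi(a).$$
In both cases the induction hypothesis applies. ∎

Fix $J\ge1$, and split $x\in\mathbb R^d$ into one block for each group of $U_J$. Each of the $2J$ non-key blocks has dimension $m'=\lfloor d/(4J)\rfloor$. The key block has the remaining $m\ge d/2$ coordinates. Write $x_{[j]}$ for the block of link $j$, and let $\psi(w)=w/\sqrt{1+\|w\|^2}$.

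Give each link $j$ a vector $v_j$ in its block, and each key $j$ a noise vector $z_j\in\mathbb R^m$. Put
$$y_j(x)=\big\langle v_j,\psi(x_{[j]}/\rho(j))\big\rangle,\qquad q_j(x)=\big\langle z_j,\psi(x_{[j]})\big\rangle,$$
$$\varphi(x)=U_J(y(x);0)+\sum_{\text{groups }g}\frac{\|x_g\|^2}{8\rho(g)},\qquad\mathcal Z(x;z)=U_J(y(x);q(x))-U_J(y(x);0).$$
Here $\rho(g)$ is the common value of $\rho(j)$ on the group $g$. The function $\mathcal Z$ is linear in $z$.

**Lemma 8.** *Suppose that $\frac34\le\|v_j\|^2\le4$ for all links and $\|z_j\|\le2$ for all keys. There is an absolute constant $K$ such that:*

*(a) $\varphi(0)-\inf\varphi\le K2^J$, and $\|\nabla^2\varphi\|,\|\nabla\mathcal Z\|,\|\nabla^2\mathcal Z\|\le K$ everywhere;*

*(b) if $y_*(x)\le\frac12$, then $\|\nabla\varphi(x)\|\ge\frac1{25}$.*

*Proof.* (a) All links lie in $[-2,2]$, so Lemma 7(a) bounds the gap. For the derivatives, write
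$$U_r=\theta'U_{r-1}(y';q')+\theta''U_{r-1}(y'';q'')+E_r,$$
where $\theta'=(1-\chi(b))(1-\chi(a))$ and $\theta''=(1-\chi(b))\chi(a)$. These weights are non-negative, and their sum is at most one. The remainder $E_r$ depends only on $a,b,y'_*,y''_*$, and its first two derivatives in these variables are $O(2^r)$. As functions of $x$, these four links have gradients $O(\rho_r^{-1})$ and Hessians $O(\rho_r^{-2})$, because $\psi$ has dimension-free bounds on its first two derivatives.

Let $g_r$ and $h_r$ be the suprema of the gradient and Hessian norms of $x\mapsto U_r(y(x);0)$, over all level-$r$ copies. Then $g_0,h_0\le C$, and the product rule gives
$$g_r\le g_{r-1}+\frac{C2^r}{\rho_r},\qquad h_r\le h_{r-1}+\frac{Cg_{r-1}}{\rho_r}+\frac{C2^r}{\rho_r^2}.$$
Thus $g_r=O((4/3)^r)$ and $h_r\le h_{r-1}+O((8/9)^r)$, so $h_J=O(1)$. The quadratic term adds at most $1/4$ to the Hessian norm.

The noise satisfies $\mathcal Z_r=\theta'\mathcal Z'_{r-1}+\theta''\mathcal Z''_{r-1}$, with $\mathcal Z_0=-q_j$. Hence $|\mathcal Z_r|\le2$. Its gradient bound increases by $O(\rho_r^{-1})$ at level $r$, and so stays bounded. The same then holds for its Hessian bound.

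(b) Take the link $j$ given by Lemma 7(b). Write $v=v_j$, $y=y_j\le\frac12$, $w=x_{[j]}/\rho(j)$, $R=\sqrt{1+\|w\|^2}$ and $\psi=w/R$. The component of $\nabla\varphi$ in this block is
$$g=-\frac\alpha R(v-y\psi)+\frac w4\qquad\text{for some }\alpha\ge1.$$
Consequently,
$$\langle g,v\rangle=-\frac\alpha R(\|v\|^2-y^2)+\frac{Ry}4,\qquad\langle g,\psi\rangle=-\frac{\alpha y}{R^3}+\frac{\|w\|^2}{4R}.$$
There are three cases.

- If $\|w\|\le1$, then $y^2\le\|v\|^2/2$, so $\langle g,v\rangle\le-\frac3{8\sqrt2}+\frac{\sqrt2}8=-\frac1{8\sqrt2}$.
- If $\|w\|>1$ and $y\le0$, then $\langle g,\psi\rangle\ge\frac1{4\sqrt2}$.
- If $\|w\|>1$ and $0<y\le\frac12$, then
$$\Big\langle g,\psi-\frac v{R^2}\Big\rangle=\frac\alpha{R^3}(\|v\|^2-y^2-y)+\frac{\|w\|^2-y}{4R}\ge\frac1{8\sqrt2}.$$

Each test vector has norm at most 2. Hence $\|g\|\ge\frac1{16\sqrt2}>\frac1{25}$. ∎

### D.4 Proof of the Non-Convex Case of Theorem 2

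**The instance.** Put
$$\epsilon'=2^{-7}\epsilon,\qquad\lambda=2\bar\sigma/L,\qquad\kappa_p=\min\{\sigma_p,\bar\sigma\}/\epsilon'.$$
Let $2^J$ be the largest power of two not exceeding $\Delta/(\epsilon'\lambda)$. The hypotheses give $1\le L\Delta/(\epsilon\bar\sigma)=T\epsilon^2/V\le T$. Therefore
$$J\ge1,\qquad32\,T\epsilon^2/V\le2^J\le64T.\tag{13}$$
By taking the constant in $d\ge C\log^2(2T)$ large, we can make $m'$ exceed any fixed multiple of $\log(2T)$.

Draw the vectors $v_j$ independently, each centered Gaussian with covariance equal to the identity divided by the dimension of its block. A sample consists of independent vectors $z_j\sim\mathcal N(0,I_m/m)$, one for each key. Let $\tilde z_j=z_j\mathbf 1\{\|z_j\|\le2\}$, which has mean zero. The objective and its type-$p$ samples are
$$f(x)=\frac{\epsilon'\lambda}K\varphi(x/\lambda),\qquad F(x,z)=f(x)+\frac{\epsilon'\lambda\kappa_p}K\mathcal Z(x/\lambda;\tilde z).$$

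Call $v=(v_j)$ *good* if it satisfies the norm conditions of Lemma 8. For good $v$, the gap is at most $\epsilon'\lambda2^J\le\Delta$. The gradient noise is centered and has norm at most $\epsilon'\kappa_p\le\sigma_p$. Every sample has smoothness at most $(\epsilon'+\bar\sigma)/\lambda\le L$. So every good $v$ gives an admissible instance. From now on we work in the unscaled coordinates of $\varphi$.

Charge $1/(m\kappa_0^2)$ for each type-0 query and $1/\kappa_1^2$ for each type-1 query. We have $\kappa_p^{-2}\le\epsilon'^2(\sigma_p^{-2}+\bar\sigma^{-2})$ and $m\ge d/2$. By (1) and (13),
$$\mathbb E[\mathrm{cost}]\le2T\epsilon'^2\Big(\frac1V+\frac1{A\bar\sigma^2}\Big)=\frac{4T\epsilon'^2}V\le\frac{c_02^J}{16},\qquad c_0:=2^{-11}.\tag{14}$$

**A simulated oracle.** The simulator keeps a *current key* $j$, initially the first key. On a query $x$, it passes to the next key for as long as $y_j(x)\ge\frac14$. It halts if it passes the last key. Otherwise it answers using the function
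$$x\mapsto U^{[j]}\big(y_{<j}(x),\ \kappa_pq_{<j}(x),\ y_j(x)+\kappa_pq_j(x)\big)+\sum_g\frac{\|x_g\|^2}{8\rho(g)},\tag{15}$$
with untruncated noise. The output $\hat x$ is treated as one last, unanswered query. We number the samples of each type in order of first use.

Consider three exceptional events in the simulated run.

1. The family $v$ is not good. By the chi-squared tail bound, this has probability at most $6\cdot2^Je^{-cm'}$.
2. For some $p$, one of the first $Q_p$ samples of type $p$ has a vector with $\|z_j\|>2$. This has probability at most $T2^Je^{-cm}$.
3. Some query has $y_k(x)\ge\frac14$ for a link $k$ that comes after the updated current key.

To bound the third event, fix $k$ and a query number. The event that the updated current key precedes $k$ is determined without $v_k$, and so is the query on that event. Given all other randomness, $y_k(x)$ is then a centered Gaussian with variance at most $1/m'$. A union bound gives probability at most $3\cdot2^J(T+1)e^{-m'/32}$. By (13) and the size of $m'$, the three probabilities sum to at most $1/4$.

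Suppose that none of these events occurs and that the simulator does not halt. By Lemma 7(c), the function (15) agrees with the true sample in a neighborhood of each query. The real and simulated runs therefore coincide. Moreover $y_*(\hat x)<\frac14$, so Lemma 8(b) applies to the output.

**Most keys are expensive.** Call a key *cheap* if it is passed and the queries answered while it was current have total cost at most $c_0$. We claim that each key $j$ is cheap with probability at most $1/16$.

Condition on the seed and on everything except $v_j$ and the components $z_j$ of the samples. This determines the run up to the moment when $j$ becomes current, including the pending query. If that moment never comes, the key is not cheap.

Otherwise, continue with an auxiliary run that never passes $j$ and always answers by (15). Stop it at the output, or just before its cost would exceed $c_0$. If $j$ is cheap, then some query of the auxiliary run, possibly the final unanswered one, has $y_j(x)\ge\frac14$.

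In the auxiliary run, a type-0 answer is determined by $\langle v_j+\kappa_0z_j,\psi(x_{[j]})\rangle$. A type-1 answer is determined by $v_j+\kappa_1z_j$. Hence Lemma 6 applies. The posterior means $\hat v_0,\hat v_1,\dots$ of $v_j$ form a martingale, whose final value satisfies
$$\mathbb E\|\hat v_{\rm end}\|^2=1-\mathbb E\operatorname{tr}\Sigma\le c_0.$$
Doob's inequality gives $\Pr[\max_t\|\hat v_t\|\ge\frac18]\le64c_0=\frac1{32}$.

Given the first $t$ observations, the next query $x$ is fixed, and $\langle v_j-\hat v_t,\psi(x_{[j]})\rangle$ is a centered Gaussian with variance at most $1/m$. It exceeds $\frac18$ with probability at most $e^{-m/128}$. Taking a union bound and removing the conditioning, we get
$$\Pr[j\text{ is cheap}]\le\tfrac1{32}+(T+1)e^{-m/128}\le\tfrac1{16}.$$

**Conclusion.** If the simulator halts, then either at least half of the keys are cheap, or the total cost exceeds $c_02^J/2$. By Markov's inequality, the claim and (14), each alternative has probability at most $1/8$.

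Thus, with probability at least $1/2$, the family $v$ is good and the real output satisfies, in the original scale,
$$\|\nabla f(\hat x)\|\ge\frac{\epsilon'}{25K}.$$
Averaging over $v$ gives a fixed good $v$ for which this inequality holds with probability at least $1/2$. ∎
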